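\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bi}{\bm{i}}
\newcommand{\bj}{\bm{j}}
\newcommand{\bal}{\bm{\alpha}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\eps}{\varepsilon}

\title{A short proof of approximation and posterior concentration\\
for fully-connected neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kong and Kim proved that fully-connected Leaky-ReLU networks of depth $O(\log M)$, width $O(M^d)$ and bounded parameters approximate $\beta$-H\"older functions of $d$ variables with uniform error $O(M^{-2\beta})$.
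They deduced near-minimax posterior concentration for Bayesian neural networks with Gaussian and other general priors.
We give short proofs of both theorems.
The approximation theorem follows from an exact identity: along a path that runs back and forth through an $M\times M$ grid, each of $M^2$ hat functions is a product of two out of $2M$ simple functions.
This makes the usual local Taylor approximant a bilinear form, which a narrow network can evaluate on the whole domain with no special treatment of cell boundaries.
The concentration theorem then follows from a direct estimate of the likelihood ratio.
\end{abstract}

\section{Introduction}

A Bayesian neural network (BNN) is a deep neural network (DNN) with a prior on its weights and biases.
A basic theoretical question is how fast its posterior concentrates around the true regression function.
Early near-minimax results required sparse priors \citep{polson}, or priors that put substantial mass on very large weights \citep{kong23,ohn}.

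\citet{kk} removed these restrictions, and in particular covered independent standard Gaussian priors.
Their central result is an approximation theorem for fully-connected DNNs whose parameters stay bounded as the error tends to zero.
Its proof, however, is long.
It rebuilds the construction of \citet{kl} in eight lemmas, and imports five more from the supplements of that paper.
Much of the work has a single cause.
The network first finds the grid cell that contains the input, which a continuous function cannot do near the boundaries of the cells, and the resulting errors must be repaired.
The recent and sharper construction of \citet{nagler} also needs such a repair.

The purpose of this paper is to give a proof in which no cell has to be found.
Its features are as follows.
(1) One identity (Lemma \ref{lem:factor}) replaces the networks for localization, coefficient retrieval and boundary repair.
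(2) Apart from Taylor's remainder, all errors and all large weights are handled once, in a lemma that does not involve the target function (Lemma \ref{lem:emulate}).
(3) The only outside result used for the approximation theorem is Taylor's theorem.

We also reprove the posterior concentration theorem of \citet{kk} for Gaussian regression.
Like the original, our proof cites a bound on the VC dimension of DNNs, but it needs no sieves, tests or general contraction theorem.
Theorems \ref{thm:approx} and \ref{thm:post} below contain Theorems 1 and 2 of \citet{kk} in full.
All references to that paper follow its arXiv version.

\section{Preliminaries}

\subsection{Notation}

Fix $d\in\mathbb{N}$ and $a\ge1$, and let $\Omega:=[-a,a]^d$.
We write $|\cdot|_\infty$ and $|\cdot|_1$ for the usual vector norms, $\|\cdot\|_\infty$ for the supremum norm on $\Omega$, and $t_+:=\max(t,0)$.
The letter $C$ and the symbols $O(\cdot)$ and $\lesssim$ involve constants that do not depend on $M$ or $n$.

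For $\beta>0$ and $K\ge1$, the H\"older ball $\mathcal{H}_d^\beta(K)$ consists of the functions $f:\Omega\to\R$ with
\[
\sum_{|\bal|_1<\beta}\|\partial^{\bal}f\|_\infty
+\sum_{|\bal|_1=\lfloor\beta\rfloor}\ \sup_{\bx\ne\by}
\frac{|\partial^{\bal}f(\bx)-\partial^{\bal}f(\by)|}{|\bx-\by|_\infty^{\beta-\lfloor\beta\rfloor}}\le K .
\]
Put $s:=\lceil\beta\rceil-1$.
The derivatives of such an $f$ of order at most $s$ are bounded by $K$, and those of order $s$ are $(\beta-s)$-H\"older with constant $2dK$.
(For integer $\beta$, a derivative of order $\beta$ oscillates by at most $K$, and by the mean value theorem its modulus is at most $K$ at some point. It is therefore bounded by $2K$.)
By Taylor's theorem, the Taylor polynomial $P_{\by}$ of degree $s$ at $\by\in\Omega$ satisfies, for $\bx\in\Omega$,
\begin{equation}\label{eq:taylor}
|f(\bx)-P_{\by}(\bx)|\le C|\bx-\by|_\infty^\beta,
\qquad
P_{\by}(\bx)=\sum_{|\bal|_1\le s}c_{\bal}(\by)\,\bx^{\bal},
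\qquad |c_{\bal}(\by)|\le C,
\end{equation}
where $C$ depends only on $a,d,\beta,K$.
Note that $P_{\by}$ is expanded here in monomials that do not depend on $\by$.

\subsection{Deep Neural Networks}

For $\nu\in[0,1)$, let $\rho_\nu(t):=\max(t,\nu t)$ be the Leaky-ReLU activation, applied coordinatewise to vectors.
The case $\nu=0$ is the ReLU.

\begin{definition}
A DNN of depth $L$ and width $r$ is a function
\[
f_{\bth}=A_{L+1}\circ\rho_\nu\circ A_L\circ\dots\circ\rho_\nu\circ A_1 ,
\]
where $A_1:\R^d\to\R^r$, $A_2,\dots,A_L:\R^r\to\R^r$ and $A_{L+1}:\R^r\to\R$ are affine, and $\bth\in\R^T$ lists all their weights and biases.
The set of these functions with $|\bth|_\infty\le B$ is denoted by $\mathcal{F}_\nu(L,r,B)$.
\end{definition}

\subsection{Approximation results for DNNs}

\citet{yarotsky} glued local Taylor polynomials together with products of hat functions, and showed that a ReLU network can multiply with an error exponentially small in its depth.
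An error of order $M^{-2\beta}$ requires about $M^{2d}$ polynomials.
Giving each its own subnetwork produces a sparse DNN of width $O(M^{2d})$; see also \citet{sh}.
We use the same approximant and the same method of multiplication.

\citet{kl} reduced the width to $O(M^d)$ by locating the input first in a coarse grid and then in a fine grid.
Since this fails near cell boundaries, they add a network that detects the boundaries and another that damps the output there, and sum over $2^d$ shifted partitions.
\citet{kk} carry these steps over to $\rho_\nu$ and rescale the layers to bound the parameters.
For smooth activations and polynomially large parameters, \citet{liu} also work with a double sum over a coarse and a fine index, followed by a weighted superposition to obtain a uniform bound.
The use of two indices with $M^d$ values each thus belongs to these earlier works.
In one dimension, \citet{ddfhp} showed that two ReLU layers of width $O(M)$ represent linear splines with $M^2$ knots exactly, by grouping basis functions according to sign and position.

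For ReLU networks of width $O(r)$, depth $O(L)$ and bounded parameters, \citet{nagler} proves the optimal bound $O((r^2L^2\log r)^{-\beta/d})$.
This improves on Theorem \ref{thm:approx} by a logarithmic factor, which we do not recover.
His proof uses bit extraction.
Even without that part, it consists of a localization network, a network interpolating the coefficients, monomial networks, median smoothing near cell boundaries and a reduction of the parameter size.

\subsection{Posterior concentration results for BNNs}

Concentration proofs need a lower bound on the prior mass near the truth and an upper bound on the complexity of the model \citep{gv}.
\citet{kk} obtain the first from their approximation theorem and the second from \citet{bartlett}, and so do we.
They then apply a general theorem in the Hellinger distance, and pass from the empirical norm to the population norm by a uniform ratio inequality.
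We instead bound the likelihood ratio directly, in the spirit of \citet{sw}, using a standard estimate from least squares theory \citep{vdg}.
We change norms for one parameter value at a time under the prior integral, a device taken from \citet{vv}.

\section{Approximation using fully-connected DNNs with bounded parameters}\label{sec:approx}

The following is Theorem 1 of \citet{kk}, with an explicit parameter bound and for all $M\ge2$.

\begin{theorem}\label{thm:approx}
Let $\beta>0$, $K\ge1$, $\nu\in[0,1)$ and $C_B:=4/(1-\nu)$.
There are positive constants $C_L$, $C_r$ and $c_1$, depending only on $a,d,\beta,K$, with the following property.
For every $f_0\in\mathcal{H}_d^\beta(K)$ and all integers $M\ge2$, $L\ge C_L\log_2M$ and $r\ge C_rM^d$, some $f_{\hat{\bth}}\in\mathcal{F}_\nu(L,r,C_B)$ satisfies
\[
\|f_{\hat{\bth}}-f_0\|_\infty\le c_1M^{-2\beta}.
\]
\end{theorem}

The proof is in Appendix \ref{app:A}.
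Its point is that the $M^{2d}$ tensor-product hat functions of a uniform grid are exactly the pairwise products of $M^d$ functions $U_{\bi}$ with $M^d$ functions $V_{\bj}$, all of which are easy to compute.
Yarotsky's approximant therefore takes the form
\[
\sum_{|\bal|_1\le s}\bx^{\bal}\;\bm{U}(\bx)^{\top}\,\Gamma_{\bal}\,\bm{V}(\bx),
\]
where the $M^d\times M^d$ matrices $\Gamma_{\bal}$ hold the Taylor coefficients.
One dense layer computes the vectors $\Gamma_{\bal}\bm{V}(\bx)$, and only $O(M^d)$ multiplications remain.

\section{Posterior Concentration}\label{sec:post}

We observe independent copies $\mathcal{D}^{(n)}=\{(\bm{X}_i,Y_i)\}_{i\le n}$ from the model
\[
\bm{X}\sim \mathrm{P}_{\bm{X}},\qquad Y\mid\bm{X}\sim N(f_0(\bm{X}),\sigma_0^2),
\]
where $\mathrm{P}_{\bm{X}}$ is any distribution on $\mathcal{X}\subseteq\Omega$, $\sigma_0^2>0$, and $|f_0|\le F$ on $\mathcal{X}$ for some $F\ge1$.
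The BNN models $Y$ given $\bm{X}$ as $N(T_F\circ f_{\bth}(\bm{X}),\sigma^2)$.
Here $T_F$ is truncation to $[-F,F]$, and $f_{\bth}$ has depth and width
\begin{equation}\label{eq:size}
L_n:=\lceil C_L\log n\rceil,\qquad r_n:=\big\lceil C_r\,n^{\frac{d}{2(2\beta+d)}}\big\rceil,
\end{equation}
with the constants of Theorem \ref{thm:approx}.
The prior is $\Pi=\Pi_{\bth}\otimes\Pi_{\sigma^2}$, and the posterior is $\Pi_n(\cdot\mid\mathcal{D}^{(n)})$.

\subsection{Sufficient conditions for priors}

\begin{assumption}\label{as:theta}
For each $\kappa>0$ there is $\delta_\kappa>0$, independent of $T$, such that $\Pi_{\bth}$ has a Lebesgue density of at least $\delta_\kappa^T$ on $[-\kappa,\kappa]^T$.
\end{assumption}

\begin{assumption}\label{as:sigma}
$\Pi_{\sigma^2}$ has a Lebesgue density on $(0,\infty)$ that is continuous and positive at $\sigma_0^2$.
\end{assumption}

Assumption \ref{as:theta} is that of \citet{kk}, and holds for i.i.d.\ Gaussian or Laplace priors with a fixed scale.
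Assumption \ref{as:sigma} is weaker than theirs, which also restricts the upper tail.

\subsection{Result on nonparametric Gaussian regression}

\begin{theorem}\label{thm:post}
Let $f_0\in\mathcal{H}_d^\beta(K)$, $\nu\in[0,1)$, and $\eps_n:=n^{-\beta/(2\beta+d)}\log^\gamma n$ with $\gamma>2$.
For the architecture \eqref{eq:size} and priors satisfying Assumptions \ref{as:theta} and \ref{as:sigma}, there is a constant $C_0$ such that
\[
\E\,\Pi_n\Big(\|T_F\circ f_{\bth}-f_0\|_{L^2(\mathrm{P}_{\bm{X}})}+|\sigma^2-\sigma_0^2|>C_0\,\eps_n\ \Big|\ \mathcal{D}^{(n)}\Big)\to0,
\]
where $\E$ is expectation under the true model.
In particular, the posterior probability tends to zero in probability when $C_0$ is replaced by any $M_n\to\infty$.
\end{theorem}

The proof is in Appendix \ref{app:B}.
Theorem \ref{thm:approx} enters only through the prior mass bound, where the approximating parameter must lie in a fixed cube.

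\section{Discussions}

The network of Theorem \ref{thm:approx} depends on $f_0$ through a single weight matrix, and does so linearly.
The saving in width over the sparse construction is purely algebraic, since the function being approximated by the network is the same.
We have made no attempt to keep $C_L$ and $C_r$ small.

\citet{kk} also treat logistic regression, compositional targets and random widths, which we have not revisited.
Their arguments for these cases use the approximation theorem only through its statement, so Appendix \ref{app:A} can replace the original proof there as well.

\appendix
\numberwithin{equation}{section}

\section{Proofs for Section \ref{sec:approx}}\label{app:A}

Section \ref{app:factor} proves the identity for hat functions.
Section \ref{app:aux} turns short computations with exact products into DNNs, and Section \ref{app:main} combines the two.

\subsection{Additional notations}

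For a vector $\bz$, the expressions $|\bz|$ and $\bz^2$, and the addition of a scalar, are understood coordinatewise.
A \emph{step} is a map between Euclidean spaces of the form
\begin{equation}\label{eq:step}
S(\bz)=A\bz+A'|\bz|+A''\bz^2+\bm{b}.
\end{equation}
Its \emph{coefficients} are the entries of $A,A',A''$ and $\bm{b}$.
A \emph{program} of length $D$ is a composition $S_D\circ\dots\circ S_1:\R^d\to\R$ of steps, and its \emph{width} is the largest dimension that occurs.
A program is \emph{piecewise linear} if $A''=0$ in every step.
The hat function is
\begin{equation}\label{eq:hat}
h(t):=(1-|t|)_+=(t+1)_+-2t_++(t-1)_+ .
\end{equation}

\subsection{Factorization lemma for hat functions}\label{app:factor}

Let $M\ge2$, $I:=\{0,\dots,M-1\}$ and $N:=M^2-1$.
Number the points of $I^2$ from $0$ to $N$ row by row, reversing direction after each row:
\[
k(i,j):=\begin{cases}Mi+j,& i\text{ even},\\ Mi+M-1-j,& i\text{ odd}.\end{cases}
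\]
Let $(p,q):[0,N]\to\R^2$ be the path that is at $(i,j)$ at time $k(i,j)$ and is affine between consecutive integer times.
This ordering is classical, but we know of no earlier use of the following identity in network approximation.

\begin{lemma}\label{lem:factor}
\textup{a)} For all $i,j\in I$ and $t\in[0,N]$,
\[
h\big(t-k(i,j)\big)=h\big(p(t)-i\big)\,h\big(q(t)-j\big).
\]
\textup{b)} On $[0,N]$, $p$ and $q$ are linear combinations, with coefficients in $\{-1,0,1\}$, of $2M-1$ functions $(t-\tau)_+$ with $\tau\in[0,N]$.
\end{lemma}

\begin{proof}
a) At an integer time $t$, both sides equal $1$ if $t=k(i,j)$ and $0$ otherwise.
Between consecutive integer times the path follows one edge of the grid, so one factor on the right is constant and the other is affine.
The left side is affine there too, so the two sides agree.

b) The path starts at the origin and has $2M-1$ straight pieces, whose velocities alternate between $(0,\pm1)$ and $(1,0)$.
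Let $\tau$ range over the starting times of the pieces, and take as coefficients the initial velocity and the subsequent jumps in velocity.
\end{proof}

\subsection{Auxiliary networks with the Leaky-ReLU activation function}\label{app:aux}

The first lemma uses pairs of opposite neurons, as in \citet{kk}.

\begin{lemma}\label{lem:network}
A piecewise linear program of length at most $L$, width at most $r/2$ and coefficients bounded by $2$ belongs to $\mathcal{F}_\nu(L,r,4/(1-\nu))$.
\end{lemma}

\begin{proof}
Append identity steps until the length is $L$, and put $\bz_0:=\bx$ and $\bz_l:=S_l(\bz_{l-1})$.
Let the $l$-th hidden layer be $(\rho_\nu(\bz_{l-1}),\rho_\nu(-\bz_{l-1}))$, padded with zero neurons.
The first layer needs only the weights $0,\pm1$.
Since
\[
\bz=\frac{\rho_\nu(\bz)-\rho_\nu(-\bz)}{1+\nu},\qquad
|\bz|=\frac{\rho_\nu(\bz)+\rho_\nu(-\bz)}{1-\nu},
\]
the vectors $\pm\bz_l$ are affine functions of the $l$-th hidden layer, with weights bounded by $\frac2{1+\nu}+\frac2{1-\nu}\le\frac4{1-\nu}$ and biases bounded by $2$.
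This gives the next hidden layer if $l<L$, and the output if $l=L$.
\end{proof}

The second lemma removes squares and large coefficients together.
It uses a form of the squaring network of \citet{yarotsky}, and the familiar exchange of large weights for depth \citep[see][]{perek}.

\begin{lemma}\label{lem:emulate}
Let $G$ be a program of length $D$, width $w$ and coefficients bounded by $Q$, where $Q\ge\max(a,w,5)$.
There is a piecewise linear program $\hat G$ of length at most $C_D\log_2Q$, width at most $3w$ and coefficients bounded by $2$, such that $\|\hat G-G\|_\infty\le1/Q$.
Here $C_D$ depends only on $D$.
\end{lemma}

\begin{proof}
Put $R:=Q^{5^D}$ and $m:=\lceil\log_2(DQ^2R^{2D})\rceil$.
Replace each step \eqref{eq:step} of $G$ by the composition $\hat S$ of the following $2m+2$ steps:
\begin{align*}
\bz&\mapsto(\bz,\bu,\bv):=(\bz,\ \bz/R,\ \bm{0}),\\
(\bz,\bu,\bv)&\mapsto\big(\bz,\ |\bu|-c,\ \bv+2c|\bu|-c^2\big)&&\text{for }c=2^{-1},2^{-2},\dots,2^{-m},\\
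(\bz,\bu,\bv)&\mapsto\by:=2^{-m}\big(A\bz+A'|\bz|+R^2A''\bv+\bm{b}\big),\\
\by&\mapsto2\by&&m\text{ times}.
\end{align*}
The resulting program $\hat G$ has the stated length and width.
Its coefficients are bounded by $2$ because $2^m\ge Q^2R^2$.

Suppose $|\bz|_\infty\le R$.
Each step in the second line preserves $\bu^2+\bv$, and turns the bound $|\bu|_\infty\le2c$ into $|\bu|_\infty\le c$.
After these steps, $\bz^2-R^2\bv=R^2\bu^2$ and $|\bu|_\infty\le2^{-m}$.
Hence
\begin{equation}\label{eq:onestep}
|\hat S(\bz)-S(\bz)|_\infty\le wQR^24^{-m}\le2^{-m}.
\end{equation}

If $|\bz|_\infty\le X$ with $Q\le X\le R$, then $|S(\bz)|_\infty\le4X^4$, so $S(\bz)$ and $\hat S(\bz)$ both have norm at most $4X^4+1\le X^5$.
Starting from $\bx\in\Omega$, the exact and the approximate values after $l\le D$ steps of $G$ therefore have norm at most $Q^{5^l}\le R$.
On the cube $|\bz|_\infty\le R$, each $S$ is Lipschitz with constant $wQ(2+2R)\le R^2$.
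By \eqref{eq:onestep}, the distance $e_l$ between the two values satisfies $e_0=0$ and $e_l\le R^2e_{l-1}+2^{-m}$.
Thus $e_D\le DR^{2D}2^{-m}\le1/Q$.
\end{proof}

\subsection{Proof for Theorem \ref{thm:approx}}\label{app:main}

\begin{proof}
All constants in this proof depend only on $a,d,\beta,K$.
For $\bx\in\Omega$ and $1\le l\le d$, put $t_l:=N(x_l+a)/(2a)\in[0,N]$.
For $\bi,\bj\in I^d$, let $\by_{\bi\bj}\in\Omega$ have coordinates $-a+2a\,k(i_l,j_l)/N$, and define
\[
U_{\bi}(\bx):=\prod_{l=1}^dh\big(p(t_l)-i_l\big),\qquad
V_{\bj}(\bx):=\prod_{l=1}^dh\big(q(t_l)-j_l\big).
\]
By Lemma \ref{lem:factor} a), $U_{\bi}V_{\bj}=\prod_lh(t_l-k(i_l,j_l))$.
These products are nonnegative, and they sum to one on $\Omega$ because $\sum_{k=0}^Nh(t-k)=1$ on $[0,N]$.
Moreover, $U_{\bi}V_{\bj}$ vanishes unless $|\bx-\by_{\bi\bj}|_\infty\le2a/N\le4a/M^2$.
By \eqref{eq:taylor} for $f=f_0$, the function
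\begin{equation}\label{eq:G}
G(\bx):=\sum_{\bi,\bj\in I^d}U_{\bi}(\bx)V_{\bj}(\bx)P_{\by_{\bi\bj}}(\bx)
=\sum_{|\bal|_1\le s}\ \sum_{\bi\in I^d}\bx^{\bal}U_{\bi}(\bx)\bigg[\sum_{\bj\in I^d}c_{\bal}(\by_{\bi\bj})V_{\bj}(\bx)\bigg]
\end{equation}
therefore satisfies $\|G-f_0\|_\infty\le CM^{-2\beta}$.

We now compute $G$ exactly on $\Omega$ by a program, in which each step but the last keeps the existing coordinates and appends new ones.
One step can append affine combinations of existing coordinates and their positive parts, since $z_+=(z+|z|)/2$.
Two steps can append any list of pairwise products, at three new coordinates per product, since $uv=((u+v)^2-(u-v)^2)/4$.
The program is as follows.
\begin{enumerate}
\item For each $l$, append the numbers $t_l-\tau$, with $\tau$ as in Lemma \ref{lem:factor} b).
Next append $p(t_l)-i$ and $q(t_l)-i$ for $i=-1,\dots,M$.
Then append $h(p(t_l)-i)$ and $h(q(t_l)-i)$ for $i\in I$, using \eqref{eq:hat}.
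\item Append all $V_{\bj}$ and all $\bx^{\bal}U_{\bi}$.
Each is a product of at most $d+s$ existing coordinates, so $2(d+s)$ steps suffice to form them in parallel.
\item In one step, append the bracket in \eqref{eq:G} for every pair $(\bal,\bi)$.
\item Multiply each bracket by its $\bx^{\bal}U_{\bi}$, and output the sum.
\end{enumerate}
There are at most $2(d+s)+7$ steps, and each appends $O(M^d)$ coordinates.
So the width is $w=O(M^d)$, and the coefficients are $O(M^2)$.

Apply Lemma \ref{lem:emulate} with $Q:=CM^{d+2+2\beta}$ for a large enough $C$.
It gives a piecewise linear program $\hat G$ of length $O(\log_2M)$, width $O(M^d)$ and coefficients bounded by $2$, with $\|\hat G-G\|_\infty\le M^{-2\beta}$.
By Lemma \ref{lem:network}, $\hat G$ is the required DNN.
\end{proof}

\section{Proofs for Section \ref{sec:post}}\label{app:B}

Throughout, $n$ is sufficiently large.
Put $g_{\bth}:=T_F\circ f_{\bth}-f_0$, so that $|g_{\bth}|\le\min(2F,|f_{\bth}-f_0|)$ on $\mathcal{X}$.
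Write $\|\cdot\|$ for the $L^2(\mathrm{P}_{\bm{X}})$ norm, let $\xi_i:=Y_i-f_0(\bm{X}_i)$, and set
\[
\|g\|_n^2:=\frac1n\sum_{i=1}^ng(\bm{X}_i)^2,\qquad
\langle\xi,g\rangle_n:=\frac1n\sum_{i=1}^n\xi_i\,g(\bm{X}_i),\qquad
\hat\sigma^2:=\frac1n\sum_{i=1}^n\xi_i^2 .
\]
The number of parameters is $T\lesssim L_nr_n^2\lesssim n^{d/(2\beta+d)}\log n$.
Since $\gamma>2$,
\begin{equation}\label{eq:budget}
T\log^3n=o(n\eps_n^2).
\end{equation}

\subsection{Auxiliary lemmas for posterior concentration results}

We use two published results without proof.

\begin{lemma}\label{lem:vc}
\textup{a) \citep[Theorem 7]{bartlett}} For a DNN architecture with depth $L$, $T$ parameters and activation $\rho_\nu$, the family of sets $\{(\bx,t):f_{\bth}(\bx)>t\}$, $\bth\in\R^T$, has VC dimension at most $CTL\log T$, where $C$ is an absolute constant.

\textup{b) \citep{sauer}} A family of VC dimension $V$ cuts out at most $(m+1)^V$ subsets of any set of $m$ points.
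\end{lemma}

The next lemma is the prior mass argument of \citet{kk}.

\begin{lemma}\label{lem:mass}
Let $B_n$ be the set of $(\bth,\sigma^2)$ with $\sup_{\mathcal{X}}|g_{\bth}|\le\eps_n$ and $1\le\sigma^2/\sigma_0^2\le1+1/n$.
Then $\Pi(B_n)\ge e^{-n\eps_n^2}$.
\end{lemma}

\begin{proof}
Take $M:=\lfloor n^{1/(2(2\beta+d))}\rfloor$, for which $\log_2M\le\log n$.
Theorem \ref{thm:approx} gives $\hat{\bth}\in[-C_B,C_B]^T$ in the architecture \eqref{eq:size} with $\|f_{\hat{\bth}}-f_0\|_\infty\le\eps_n/2$.

Let $\kappa:=C_B+1$ and $\Lambda:=\kappa(r_n+d+1)$.
For $\bth\in[-\kappa,\kappa]^T$ and $\bx\in\Omega$, the map $A_l$ is $\Lambda$-Lipschitz for $|\cdot|_\infty$, and its input has norm at most $a\Lambda^{l-1}$.
As $\rho_\nu$ is $1$-Lipschitz, changing one parameter by at most $\eta$ within this cube changes $f_{\bth}(\bx)$ by at most $a\Lambda^{L_n}\eta$.
With $\eta:=(naT\Lambda^{L_n})^{-1}$, every $\bth$ with $|\bth-\hat{\bth}|_\infty\le\eta$ thus satisfies $\|f_{\bth}-f_{\hat{\bth}}\|_\infty\le1/n\le\eps_n/2$.
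By Assumptions \ref{as:theta} and \ref{as:sigma},
\[
\Pi(B_n)\gtrsim n^{-1}(2\eta\delta_\kappa)^T\ge\exp(-CT\log^2n),
\]
and \eqref{eq:budget} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:noise}
With probability tending to one, the following event $E_n$ occurs:
\[
|\hat\sigma^2-\sigma_0^2|\le\eps_n
\qquad\text{and}\qquad
|\langle\xi,g_{\bth}\rangle_n|\le\tfrac14\|g_{\bth}\|_n^2+\eps_n^2\quad\text{for all }\bth\in\R^T .
\]
\end{lemma}

\begin{proof}
The first inequality follows from Chebyshev's inequality, since $n\eps_n^2\to\infty$.
For the second, condition on $\bm{X}_1,\dots,\bm{X}_n$.
Group the values of $\bth$ according to which of the inequalities $f_{\bth}(\bm{X}_i)>t$ hold, for $i\le n$ and $t\in n^{-1}\mathbb{Z}\cap[-F,F]$.
By Lemma \ref{lem:vc} there are at most $\exp(CT\log^3n)$ groups.
Within a group, the functions $g_{\bth}$ differ by at most $1/n$ at each $\bm{X}_i$.

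Choose one function $g$ from each group.
Since $\langle\xi,g\rangle_n\sim N(0,\sigma_0^2\|g\|_n^2/n)$, the bound $|\langle\xi,g\rangle_n|\le\eps_n\|g\|_n/2$ fails with probability at most $2\exp(-n\eps_n^2/(8\sigma_0^2))$.
By \eqref{eq:budget}, it holds for all the chosen functions with probability tending to one, uniformly in the $\bm{X}_i$.
When it does and $|\hat\sigma^2-\sigma_0^2|\le\eps_n$, the Cauchy--Schwarz inequality gives, for every $\bth$,
\[
|\langle\xi,g_{\bth}\rangle_n|\le\frac{\eps_n}2\Big(\|g_{\bth}\|_n+\frac1n\Big)+\frac{\hat\sigma}n\le\frac14\|g_{\bth}\|_n^2+\eps_n^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:post}}

\begin{proof}
Let $\ell=\ell(\bth,\sigma^2)$ be the log-likelihood ratio with respect to the truth.
The posterior is proportional to $e^{\ell}\,d\Pi$, and
\begin{equation}\label{eq:ll}
-\frac{2\ell}n=\log\frac{\sigma^2}{\sigma_0^2}
+\frac{\hat\sigma^2-2\langle\xi,g_{\bth}\rangle_n+\|g_{\bth}\|_n^2}{\sigma^2}-\frac{\hat\sigma^2}{\sigma_0^2}.
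\end{equation}
On $E_n$ and for $(\bth,\sigma^2)\in B_n$, the right side is at most $1/n+7\eps_n^2/(2\sigma_0^2)\le4\eps_n^2/\sigma_0^2$.
With $\lambda:=1+2/\sigma_0^2$, Lemma \ref{lem:mass} therefore gives
\begin{equation}\label{eq:den}
\int e^\ell\,d\Pi\ge e^{-\lambda n\eps_n^2}\qquad\text{on }E_n .
\end{equation}

We first show that the posterior neglects the two random sets
\[
W_1:=\{(\bth,\sigma^2):\ell<-2\lambda n\eps_n^2\},\qquad
W_2:=\{(\bth,\sigma^2):\|g_{\bth}\|^2>2\|g_{\bth}\|_n^2+16F^2\lambda\eps_n^2\}.
\]
Fix $(\bth,\sigma^2)$.
Clearly $\E[e^\ell\mathbf{1}_{W_1}]\le e^{-2\lambda n\eps_n^2}$.
Since $e^{-u}\le1-u/2$ on $[0,1]$ and $g_{\bth}^2\le4F^2$,
\[
\E\exp\Big(-\frac{n\|g_{\bth}\|_n^2}{4F^2}\Big)\le\exp\Big(-\frac{n\|g_{\bth}\|^2}{8F^2}\Big),
\]
so $\E\mathbf{1}_{W_2}\le e^{-2\lambda n\eps_n^2}$ by Markov's inequality.
The set $W_2$ depends only on the $\bm{X}_i$, and $\E[e^\ell\mid\bm{X}_1,\dots,\bm{X}_n]=1$.
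Hence $\E[e^\ell\mathbf{1}_{W_2}]=\E\mathbf{1}_{W_2}$.
Fubini's theorem, \eqref{eq:den} and Lemma \ref{lem:noise} now give
\[
\E\,\Pi_n(W_1\cup W_2\mid\mathcal{D}^{(n)})\le\mathbb{P}(E_n^c)+2e^{-\lambda n\eps_n^2}\to0 .
\]

It remains to consider $(\bth,\sigma^2)\notin W_1\cup W_2$ on the event $E_n$.
Put $v:=\hat\sigma^2-2\eps_n^2=\sigma_0^2+O(\eps_n)$ and $\psi(u):=u-1-\log u$.
The numerator of the middle term in \eqref{eq:ll} is at least $v+\|g_{\bth}\|_n^2/2$, so
\[
4\lambda\eps_n^2\ge-\frac{2\ell}n\ge\psi\Big(\frac v{\sigma^2}\Big)+\frac{\|g_{\bth}\|_n^2}{2\sigma^2}
-\psi\Big(\frac v{\sigma_0^2}\Big)-\frac{2\eps_n^2}{\sigma_0^2}.
\]
The last two terms are $O(\eps_n^2)$.
The first two are nonnegative, so they are $O(\eps_n^2)$ as well.
Since $\psi(u)\ge\min\{(u-1)^2,1\}/8$ for $u>0$, we get $v/\sigma^2=1+O(\eps_n)$, that is, $\sigma^2=\sigma_0^2+O(\eps_n)$.
It follows that $\|g_{\bth}\|_n=O(\eps_n)$, and then $\|g_{\bth}\|=O(\eps_n)$ because $(\bth,\sigma^2)\notin W_2$.
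The implied constants depend only on $\sigma_0$ and $F$, which proves the theorem.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bartlett et~al.(2019)]{bartlett}
P.~L. Bartlett, N.~Harvey, C.~Liaw and A.~Mehrabian.
Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks.
\emph{Journal of Machine Learning Research}, 20(63):1--17, 2019.

\bibitem[Daubechies et~al.(2022)]{ddfhp}
I.~Daubechies, R.~DeVore, S.~Foucart, B.~Hanin and G.~Petrova.
Nonlinear approximation and (deep) ReLU networks.
\emph{Constructive Approximation}, 55:127--172, 2022.

\bibitem[Ghosal and van~der Vaart(2007)]{gv}
S.~Ghosal and A.~van~der Vaart.
Convergence rates of posterior distributions for noniid observations.
\emph{The Annals of Statistics}, 35(1):192--223, 2007.

\bibitem[Kohler and Langer(2021)]{kl}
M.~Kohler and S.~Langer.
On the rate of convergence of fully connected deep neural network regression estimates.
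\emph{The Annals of Statistics}, 49(4):2231--2249, 2021.

\bibitem[Kong and Kim(2025)]{kk}
I.~Kong and Y.~Kim.
Posterior concentrations of fully-connected Bayesian neural networks with general priors on the weights.
\emph{Journal of Machine Learning Research}, 26(94):1--60, 2025. arXiv:2403.14225.

\bibitem[Kong et~al.(2023)]{kong23}
I.~Kong, D.~Yang, J.~Lee, I.~Ohn, G.~Baek and Y.~Kim.
Masked Bayesian neural networks: Theoretical guarantee and its posterior inference.
In \emph{International Conference on Machine Learning}, pages 17462--17491, 2023.

\bibitem[Liu et~al.(2026)]{liu}
Y.~Liu, Z.~Wang, L.~Wu and S.~Zhang.
Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations.
arXiv:2602.19691, 2026.

\bibitem[Nagler(2026)]{nagler}
T.~Nagler.
Optimal approximation of smooth functions by ReLU neural networks.
arXiv:2610.22693, 2026.

\bibitem[Ohn and Lin(2024)]{ohn}
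I.~Ohn and L.~Lin.
Adaptive variational Bayes: Optimality, computation and applications.
\emph{The Annals of Statistics}, 52(1):335--363, 2024.

\bibitem[Perekrestenko et~al.(2018)]{perek}
D.~Perekrestenko, P.~Grohs, D.~Elbr\"achter and H.~B\"olcskei.
The universal approximation power of finite-width deep ReLU networks.
arXiv:1806.01528, 2018.

\bibitem[Polson and Ro\v{c}kov\'a(2018)]{polson}
N.~G. Polson and V.~Ro\v{c}kov\'a.
Posterior concentration for sparse deep learning.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Sauer(1972)]{sauer}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Schmidt-Hieber(2020)]{sh}
J.~Schmidt-Hieber.
Nonparametric regression using deep neural networks with ReLU activation function.
\emph{The Annals of Statistics}, 48(4):1875--1897, 2020.

\bibitem[Shen and Wasserman(2001)]{sw}
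X.~Shen and L.~Wasserman.
Rates of convergence of posterior distributions.
\emph{The Annals of Statistics}, 29(3):687--714, 2001.

\bibitem[van~de Geer(2000)]{vdg}
S.~van~de Geer.
\emph{Empirical Processes in M-Estimation}.
Cambridge University Press, 2000.

\bibitem[van~der Vaart and van Zanten(2011)]{vv}
A.~van~der Vaart and H.~van Zanten.
Information rates of nonparametric Gaussian process methods.
\emph{Journal of Machine Learning Research}, 12:2095--2119, 2011.

\bibitem[Yarotsky(2017)]{yarotsky}
D.~Yarotsky.
Error bounds for approximations with deep ReLU networks.
\emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\end{document}
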